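\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par{\bfseries\itshape Proof}.\ }{\hfill$\blacksquare$\par}

\begin{document}

\title{A Short Existence Proof for the Stackelberg Equilibrium of Privacy-Aware Client Sampling in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In privacy-preserving federated learning (FL), a server can pay clients to add less noise and can sample the less noisy clients more often. Yuan and Wang model this interaction as a two-stage game, FedPCS, and their main theorem asserts that it has a Stackelberg Nash Equilibrium. We give a short existence proof for a corrected form of that theorem. A correction is unavoidable: the printed statement allows arbitrary real rewards and is false in every instance. With nonnegative rewards, a server that anticipates the clients may still be unable to minimize the cost of every round separately, as we show by a counterexample. For nonnegative rewards and the server's total cost, we prove existence for all parameter values by two applications of the extreme value theorem. No Hamiltonian, response formula, convexity or fixed-point theorem is needed. One explicit greedy profile then extends the proof to a self-consistent mean-field term and to the exact $N$-client game.
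\end{abstract}

\section{Introduction}
\emph{Federated Learning} (FL) trains a shared model on data that stay with the clients \cite{mcmahan}. Because model updates can reveal those data, a client may perturb its update with Gaussian noise. Under zero-concentrated differential privacy \cite{bun}, the variance of the noise is inversely proportional to the client's privacy budget. The server therefore prefers large budgets, whereas the clients bear their privacy cost.

The FedPCS framework of Yuan and Wang \cite{yw} treats this conflict as a Stackelberg game. The server announces a reward for each round, and every client responds with correction factors that steer its budget. Theorem~2 of \cite{yw}, which we take as the main theorem of that paper, asserts that the game has a Stackelberg Nash Equilibrium (SNE). Its proof regards the average budget as a given mean-field term, solves a Hamiltonian system, substitutes the solution into the server's cost, and examines two derivatives of the result. The theorems of Brouwer and Banach are invoked afterwards to determine the mean-field term. This route raises three questions.

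\textbf{Key Question 1:} \emph{In what form is the existence theorem true?}

\textbf{Key Question 2:} \emph{Can it be proved without computing anyone's strategy?}

\textbf{Key Question 3:} \emph{Does it survive when the mean-field term is the actual average of the budgets?}

The clients' utilities need not be concave, so stationary points need not be optimal and best responses need not vary continuously. Our arguments use neither property. The contributions are the following.

\begin{itemize}
\item \emph{A Corrected Statement:} We do not prove the theorem word for word, because it is false (Proposition~\ref{prop:false}). We make two changes: rewards range over $[0,\infty)$, and the server minimizes the sum of its round costs. For a server that anticipates the clients' reaction, as in the proof in \cite{yw}, the first change alone is not enough (Theorem~\ref{thm:no}). We put no further restriction on the parameters.
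\item \emph{A Short Proof:} For a given mean-field term, which is the setting of the original proof, existence follows from the extreme value theorem (Theorem~\ref{thm:main}).
\item \emph{No Fixed-Point Argument:} Existence also holds for a self-consistent mean-field term and for the game without any approximation (Theorem~\ref{thm:exact}). The only extra ingredient is a greedy profile computed by forward recursion.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the game. The existence proofs are in Section~\ref{sec:sne}. Section~\ref{sec:round} examines round-wise optimality, and Section~\ref{sec:end} concludes. The existence proofs do not depend on the appendix.

\section{Related Work}\label{sec:related}
Two lines of work are relevant: incentive mechanisms with mean-field terms, and existence theory for leader--follower games.

\subsection{Mean-Field Incentive Mechanisms}
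Wang and Duan \cite{wd} use a mean-field estimator and Brouwer's theorem in dynamic pricing. Lin and Wang \cite{lw} study privacy propagation in FL and argue for an SNE along the same lines as \cite{yw}, through explicit responses, convexity and fixed points. Liu and Wang \cite{liu} let clients choose both data volume and noise, with a server that minimizes its cost summed over all rounds. Zhao and Chen \cite{zc} treat a mean-field privacy game by Kakutani's theorem.

These papers concern different games, and we know of no other proof or correction of the theorem of \cite{yw}. Unlike them, we use neither explicit best-response formulas nor a fixed-point theorem to establish existence.

\subsection{Existence in Leader--Follower Games}
Simaan and Cruz \cite{sc} obtain Stackelberg strategies from compactness and continuity. Harker and Pang \cite{hp} give existence results for optimization under equilibrium constraints. Caruso \emph{et al.} \cite{ccq} prove existence of subgame perfect equilibria with several followers and relate them to optimistic and pessimistic solutions. Coniglio \emph{et al.} \cite{cgm} study followers restricted to pure strategies. Pang and Fukushima \cite{pang} show that games with several leaders may have no equilibrium, and Kulkarni and Shanbhag \cite{ks} recover existence in a modified game by minimizing a potential.

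Our main device, minimizing over the closed graph of the followers' responses, is the classical one from this literature, and we claim no novelty for it. What is specific to FedPCS is the correction of the statement, the greedy profile that makes the graph nonempty, and a counterexample in which two rounds behave like the competing leaders of \cite{pang}.

\section{System Model and Problem Formulation}\label{sec:model}
We recall the part of the model of \cite{yw} that enters the game. Table~\ref{tab} lists the notation.

\begin{table}[t]
\caption{Notation}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$N$, $K$ & numbers of clients and of sampled clients\\
$\mathcal K_t$ & sampled set in round $t\in\{0,\dots,T\}$\\
$\rho_i^t$, $\alpha_i^t$ & privacy budget and correction factor of client $i$\\
$R_t$, $\phi(t)$ & unit reward and mean-field term\\
$\gamma$, $\varphi_i$ & weights in $(0,1)$ of the server and of client $i$\\
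$U_t$, $V_i$ & server's round cost and client's utility\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Privacy-Aware Client Sampling Model}
Let $1\le K\le N$ and $0<\rho_L\le\rho_H<\infty$. Client $i$ starts with a budget $\rho_i^0\in[\rho_L,\rho_H]$ and chooses correction factors $\alpha_i\in A:=[0,1]^{T+1}$. The closed interval is the one used in \cite[Definition~3]{yw}. For a sequence $\phi\in[\rho_L,\rho_H]^{T+1}$, the client's budgets and sampling weights are
\begin{equation}\label{eq:dyn}
\rho_i^{t+1}=\phi(t)+\alpha_i^t\bigl(\rho_i^t-\phi(t)\bigr),\qquad
x_i^t=\frac{\rho_i^t}{N\phi(t)}.
\end{equation}
Its chance of being sampled is modeled by $p(x_i^t)$, where $p(x)=1-(1-x)^K$.

Given a profile $\alpha\in A^N$, we can run \eqref{eq:dyn} forward with $\phi(t)=\frac1N\sum_j\rho_j^t$. This defines the sequence $\phi^\alpha$ of actual averages, whose entries are polynomials in $\alpha$. Every update is a convex combination, so all budgets stay in $[\rho_L,\rho_H]$.

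\subsection{Problem Formulation}
\subsubsection{Server's Cost in Stage I}
The server chooses $R=(R_0,\dots,R_T)$. As in \cite{yw}, the sampled sets $\mathcal K_t$, of size $K$, are treated as given. Round $t$ costs
\begin{equation}\label{eq:server}
U_t(R_t,\alpha)=\sum_{i\in\mathcal K_t}\Bigl(\frac{a_t}{\rho_i^t}+(1-\gamma)R_t\rho_i^t\Bigr).
\end{equation}
For $t\ge1$, $a_t=\gamma/(tD^2)$, where $D$ is the total data size. This equals the coefficient $\gamma\theta_i^2/(t|\mathcal D_i|^2)$ of \cite{yw}, since $\theta_i=|\mathcal D_i|/D$. That coefficient is undefined at $t=0$, where it multiplies a constant, and we put $a_0=0$.

\subsubsection{Clients' Utilities in Stage II}
If client $i$ plays $\beta\in A$ against $\phi$, with $\rho_i^t$ and $x_i^t$ computed from \eqref{eq:dyn}, it receives
\begin{multline}\label{eq:client}
V_i(\beta;\phi,R)=\sum_{t=0}^T p(x_i^t)\bigl(\rho_i^tR_t-\varphi_i(\rho_i^t)^2\\
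-(1-\varphi_i)(\beta^t)^2\bigr).
\end{multline}
Three versions of Stage II occur in \cite{yw}, and one definition covers them all.

\begin{definition}\label{def:resp}
(Response) A profile $\alpha\in A^N$ is a \emph{response} to $R$ if
\begin{equation}\label{eq:resp}
V_i(\alpha_i;\phi,R)\ge V_i(\beta;\phi',R)\quad\text{for all $i$ and $\beta\in A$},
\end{equation}
where $\phi$ and $\phi'$ are specified by one of the following models.
\begin{itemize}
\item Model G (given term): $\phi=\phi'$ is fixed in advance.
\item Model C (consistent term): $\phi=\phi'=\phi^\alpha$.
\item Model E (exact game): $\phi=\phi^\alpha$ and $\phi'=\phi^{(\beta,\alpha_{-i})}$.
\end{itemize}
In each model, \eqref{eq:server} uses the budgets generated by $\alpha$ and $\phi$.
\end{definition}

Model E is the game as first formulated in \cite[Eqs.~(14)--(15)]{yw}. Model G is the reformulation \cite[Eqs.~(19)--(20)]{yw} in which the existence theorem is argued. Model C adds the fixed-point requirement of \cite[Theorem~3]{yw}.

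\section{Stackelberg Nash Equilibrium Analysis}\label{sec:sne}
We first settle the statement, then prove it for a given mean-field term, and finally remove the assumption that the term is given.

\subsection{Correction of the Equilibrium Condition}
Definition~3 of \cite{yw} asks for a response $\alpha^*$ to $R^*$ such that
\begin{equation}\label{eq:printed}
U_t(R_t^*,\alpha^*)\le U_t(R_t,\alpha^*)\quad\text{for all $t$ and all $R_t$}.
\end{equation}
There the rewards range over $\mathbb R$. In the supporting calculation \cite[Appendix~D]{yw} they range over $(0,\infty)$, and the profile on the right is the clients' reaction to $R_t$. Neither range works.

\begin{proposition}\label{prop:false}
Let the profile on the right of \eqref{eq:printed} be any element of $A^N$, possibly depending on $R_t$. With rewards in $\mathbb R$, \eqref{eq:printed} fails in every instance. With rewards in $(0,\infty)$, it fails whenever all initial budgets, and in model G all $\phi(t)$, have one common value.
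\end{proposition}
\begin{pf}
For $R_t<0$ and any profile,
\[
U_t\le K\bigl(a_t/\rho_L+(1-\gamma)\rho_LR_t\bigr),
\]
which tends to $-\infty$ with $R_t$. In the second case the budgets never move, so halving $R_t^*$ strictly lowers $U_t$.
\end{pf}

We therefore take $R_t\in[0,\infty)$. In view of Theorem~\ref{thm:no} below, we also give the server the single objective
\[
U(R,\alpha)=\sum_{t=0}^TU_t(R_t,\alpha).
\]

\begin{definition}\label{def:sne}
(SNE) Let $\mathcal F$ be the set of pairs $(R,\alpha)\in[0,\infty)^{T+1}\times A^N$ in which $\alpha$ is a response to $R$. An \emph{SNE} is a pair $(R^*,\alpha^*)\in\mathcal F$ with $U(R^*,\alpha^*)\le U(R,\alpha)$ for all $(R,\alpha)\in\mathcal F$.
\end{definition}

This is the usual optimistic Stackelberg solution: if several responses exist, a case that \cite{yw} does not consider, the tie goes to the server. The clients' condition is unchanged and covers all deviations, not only local ones.

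\subsection{Existence of the Optimal Strategy Profile}

\begin{theorem}\label{thm:main}
(Existence of an SNE) In model G, for all parameter values and every given $\phi$, each reward vector has a response, and an SNE exists.
\end{theorem}
\begin{pf}
\emph{Step 1: responses exist.} The function $V_i(\cdot\,;\phi,R)$ is continuous on the cube $A$ and does not involve the other clients. Choosing a maximizer for each $i$ gives a response to $R$. In particular, $\mathcal F$ contains some pair $(\bar R,\bar\alpha)$.

\emph{Step 2: the server has a best pair.} Both sides of \eqref{eq:resp} are continuous in $(R,\alpha)$, so $\mathcal F$ is closed. The cost $U$ is continuous, and since all budgets are at least $\rho_L$,
\[
U(R,\alpha)\ge(1-\gamma)K\rho_L\sum_{t=0}^TR_t\qquad\text{on }\mathcal F.
\]
Hence $\{(R,\alpha)\in\mathcal F:U(R,\alpha)\le U(\bar R,\bar\alpha)\}$ is nonempty, closed and bounded. A minimizer of $U$ on this set minimizes $U$ on $\mathcal F$.
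\end{pf}

The same proof applies to the expected cost when the sets $\mathcal K_t$ are random, provided their law depends continuously on the budgets.

The proof did not need the form of the responses. For comparison with \cite[Theorem~1]{yw}, we note that this form follows from the chain rule. Let $S_i(j)$ be the partial derivative of the $j$-th summand of \eqref{eq:client} with respect to $\rho_i^j$, including the dependence through $x_i^j$, at $\beta=\alpha_i$. Let $\Pi[y]=\min\{1,\max\{0,y\}\}$.

\begin{proposition}\label{prop:form}
(Correction Factors) In models G and C, every response satisfies
\[
\alpha_i^t=\Pi\!\left[\frac{(\rho_i^t-\phi(t))\sum_{j=t+1}^TS_i(j)\prod_{r=t+1}^{j-1}\alpha_i^r}{2(1-\varphi_i)\,p(x_i^t)}\right]
\]
whenever $p(x_i^t)>0$.
\end{proposition}
\begin{pf}
Let $y$ be the value in brackets. By \eqref{eq:dyn},
$\partial\rho_i^j/\partial\alpha_i^t=(\rho_i^t-\phi(t))\prod_{r=t+1}^{j-1}\alpha_i^r$ for $j>t$. Thus
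$\partial V_i/\partial\alpha_i^t=2(1-\varphi_i)p(x_i^t)(y-\alpha_i^t)$.
At a maximizer this is zero if $0<\alpha_i^t<1$, nonpositive if $\alpha_i^t=0$, and nonnegative if $\alpha_i^t=1$. In each case $\alpha_i^t=\Pi[y]$.
\end{pf}

This condition is necessary, and we do not claim that it is sufficient. The projection $\Pi$ is absent from \cite{yw}, where $\rho_i^t$ is then treated as an affine function of $R_t$ on $(0,\infty)$. Since budgets are bounded, such a function would have to be constant.

\subsection{Finalizing $\phi(t)$ Without a Fixed-Point Theorem}
Step~2 needs only one pair in $\mathcal F$. We obtain one by offering rewards so large, and so steeply decreasing in time, that every client makes its next budget as large as possible.

\begin{theorem}\label{thm:exact}
(Consistent Term and Exact Game) In models C and E, an SNE exists for all parameter values.
\end{theorem}
\begin{pf}
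Since $\phi^\alpha$ is continuous in $\alpha$ and its entries are at least $\rho_L$, Step~2 above applies unchanged. It remains to show that $\mathcal F\ne\emptyset$.

Define $\bar\alpha$ forward in time, together with its budgets $\bar\rho_i^t$, actual averages $\bar\phi(t)$ and weights $\bar x_i^t\in(0,1]$, by
\[
\bar\alpha_i^t=\begin{cases}1&\text{if $t<T$ and $\bar\rho_i^t>\bar\phi(t)$},\\0&\text{otherwise}.\end{cases}
\]
For $\alpha=\bar\alpha$, write the right side of \eqref{eq:resp} as
\[
v(\beta)=\sum_{t=0}^TR_t\,g_t(\beta)-h(\beta),\qquad g_t=\rho_i^t\,p(x_i^t).
\]
The left side is then $v(\bar\alpha_i)$. The functions $g_t$ and $h$ are smooth on $A$ and do not depend on $R$, and $g_t$ depends only on $\beta^0,\dots,\beta^{t-1}$. Let $L$ be a Lipschitz constant for all of them, over all clients. Let $c>0$ be a lower bound for the nonzero numbers among $|\bar\rho_i^s-\bar\phi(s)|\,p(\bar x_i^{s+1})$, over all $i$ and $s<T$. Define rewards backward in time by
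\begin{equation}\label{eq:steep}
cR_t=L\Bigl(1+\sum_{u>t}R_u\Bigr),\qquad t=T,\dots,0.
\end{equation}

Fix $i$ and $\beta$, and reset the entries of $\beta$ to those of $\bar\alpha_i$ one at a time, in the order $s=0,\dots,T$. It suffices to show that no reset lowers $v$. When entry $s$ is reset, the earlier entries already agree with $\bar\alpha_i$. The budget and the mean-field term in round $s$ are therefore $\bar\rho_i^s$ and $\bar\phi(s)$.

If $s=T$ or $\bar\rho_i^s=\bar\phi(s)$, the reset changes no budget. It sets $\beta^s$ to $0$ and only removes a cost.

Otherwise let $\Delta=|\beta^s-\bar\alpha_i^s|$. By \eqref{eq:dyn}, the reset raises $\rho_i^{s+1}$ by $\Delta|\bar\rho_i^s-\bar\phi(s)|$, up to $\bar\rho_i^{s+1}$. It also raises $x_i^{s+1}$ up to $\bar x_i^{s+1}$: in model C the denominator is fixed, and in model E the other budgets of round $s+1$ are unchanged. As $p$ increases on $[0,1]$, the product $g_{s+1}$ rises by at least
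\[
\Delta\,|\bar\rho_i^s-\bar\phi(s)|\,p(\bar x_i^{s+1})\ge c\Delta.
\]
The $g_t$ with $t\le s$ do not change, while $h$ and each $g_u$ with $u>s+1$ change by at most $L\Delta$. By \eqref{eq:steep} with $t=s+1$, $v$ does not fall. Hence $(R,\bar\alpha)\in\mathcal F$.
\end{pf}

The greedy pair only shows that $\mathcal F$ is nonempty and need not itself be the SNE. In model C, the equilibrium term $\phi^{\alpha^*}$ is a mean-field fixed point by construction.

\begin{remark}
In models C and E we do not claim that every reward vector has a pure response. The server optimizes over those that do. In model E this qualification disappears if clients may randomize. Indeed, Glicksberg's theorem \cite{gl} states that a game with finitely many players, nonempty compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium. This replaces Step~1, and Step~2 applies to expected payoffs on the weakly compact space of mixed profiles.
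\end{remark}

\section{Analysis of Round-Wise Optimality}\label{sec:round}
We now determine how much of \eqref{eq:printed} survives with nonnegative rewards. When the clients react to the reward, the condition requires at least the following.

\begin{definition}\label{def:round}
(Round-Wise Optimality) A pair $(R^*,\alpha^*)\in\mathcal F$ is \emph{round-wise optimal} if, for every $t$ and $R_t\ge0$, some response $\alpha$ to $(R_t,R^*_{-t})$ satisfies $U_t(R_t^*,\alpha^*)\le U_t(R_t,\alpha)$.
\end{definition}

An SNE minimizes the sum of the round costs. It therefore satisfies this inequality against every deviation that does not increase the total cost of the other rounds. For $T=1$ the proviso is automatic: $U_0$ depends only on $R_0$, and $\alpha^*$ remains a response when $R_0$ changes. So for $T=1$ every SNE of model G is round-wise optimal. With one more round, such pairs need not exist.

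\begin{theorem}\label{thm:no}
(Failure of Round-Wise Optimality) In each of the models G, C and E, there is an instance with $T=2$ and $K=1$ that has no round-wise optimal pair. This remains true if, after a change of $R_2$, the clients must keep their factors $\alpha_i^0$ and can revise only the later ones.
\end{theorem}

The proof is in the appendix. The second sentence covers the convention of \cite[Lemma~2]{yw}, where the budgets of round $t-1$ are held fixed while $R_t$ varies. In the example, paying in round~1 is worthwhile only if round~2 also pays, whereas round~2 stops paying as soon as round~1 does.

\begin{remark}\label{rem:frozen}
One may also read \eqref{eq:printed} with $\alpha^*$ frozen on both sides, although the server then anticipates nothing. Since $U_t$ is strictly increasing in $R_t$, the condition on $[0,\infty)$ says exactly that $R^*=0$. In model G, Step~1 supplies a response to $R^*=0$, so both printed equilibrium inequalities then hold literally. In models C and E this reading asks for a pure response to the zero reward, and we have not decided whether one always exists.
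\end{remark}

\section{Conclusion}\label{sec:end}
The existence theorem for FedPCS is false as printed. With nonnegative rewards and a server that minimizes its total cost, it holds for all parameter values and follows from the extreme value theorem. A greedy profile carries the same proof over to the consistent mean-field model and to the exact game. Our results concern existence only. They do not address the iterative algorithm, the learning bounds or the price-of-anarchy estimates of \cite{yw}.

\appendices
\section{Proof of Theorem~\ref{thm:no}}
\begin{pf}
For an integer $m\ge3$, take $N=m$, $T=2$, $K=1$ and $[\rho_L,\rho_H]=[m-1,m]$. Clients 1 and 2 start at $m-1$, and all others start at $m$. Let $\varphi_1=2/3$ and $\varphi_i=1/3$ for $i\ge2$. Let $\mathcal K_0=\mathcal K_1=\{1\}$ and $\mathcal K_2=\{2\}$, and define $\gamma$ by $\gamma/(1-\gamma)=7D^2m^4/4$. In model G take $\phi\equiv m$. We show that this instance works for all large $m$. Write
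\[
z_{i,t}=m-\rho_i^t\in[0,1],\qquad R_t=mr_t/2.
\]
The error terms below are uniform over all strategies and over bounded $r_1,r_2$.

\emph{The server.} For $t=1,2$, \eqref{eq:server} gives
\begin{equation}\label{eq:scaled}
\frac{2U_t}{(1-\gamma)m^2}-\frac{7m}{2t}
=r_t\Bigl(1-\frac{z_{t,t}}m\Bigr)+\frac7{2t}\,\frac{z_{t,t}}{1-z_{t,t}/m}.
\end{equation}
The right side is $u_t+O(1/m)$, where
\[
u_1=r_1+\tfrac72z_{1,1},\qquad u_2=r_2+\tfrac74z_{2,2}.
\]

\emph{The clients.} For any profile $\alpha$, put $e_t=m-\phi^\alpha(t)\ge0$. Then $e_0=2/m$, and averaging $z_{i,t+1}\le e_t+z_{i,t}$ over $i$ gives $e_{t+1}\le2e_t$. So every mean-field sequence in Definition~\ref{def:resp} has entries $m+O(1/m)$. If client $i\in\{1,2\}$ plays $\beta$, it follows that
\begin{gather*}
(z_{i,1},z_{i,2})=(\beta^0,\beta^0\beta^1)+O(1/m),\\
p(x_i^t)=x_i^t=\rho_i^t\,m^{-2}\bigl(1+O(m^{-2})\bigr).
\end{gather*}
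For $t=1,2$, the $t$-th summand of \eqref{eq:client} therefore equals
\[
m(r_t/2-\varphi_i)+(3\varphi_i-r_t)z_{i,t}+O(1/m).
\]
The summand for $t=0$ depends on the strategies only through a term $O(1/m)$. The point $(\beta^0,\beta^0\beta^1)$ ranges over the triangle $Y$ with vertices $(0,0)$, $(1,0)$ and $(1,1)$. Up to constants and $O(1/m)$, clients 1 and 2 thus maximize over $Y$ the linear functions
\begin{align*}
\ell_1(y)&=(2-r_1)y_1+(2-r_2)y_2,\\
\ell_2(y)&=(1-r_1)y_1+(1-r_2)y_2.
\end{align*}

\emph{The limit.} Suppose that round-wise optimal pairs exist for infinitely many $m$. By \eqref{eq:scaled}, comparison with a zero reward bounds their $r_1$ and $r_2$. Pass to a subsequence along which $r_t$ and $z_{i,t}$ converge for $i,t\in\{1,2\}$, and denote the limits by the same letters. Then $(z_{i,1},z_{i,2})$ maximizes $\ell_i$ on $Y$.

For a fixed deviation $r_t'\ge0$, pass to a further subsequence along which the values $z$ of the responses in Definition~\ref{def:round} converge. Their limits are maximizers for the new rewards at which $u_t$ is no smaller than before. So no deviation can lower $u_t$ at all of the new maximizers. In particular, $r_1'=0$ shows that
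\begin{equation}\label{eq:cap}
u_1\le7/2.
\end{equation}

\emph{Case 1: $r_1<2$.} The coefficient of $y_1$ in $\ell_1$ is positive, so $z_{1,1}=1$. By \eqref{eq:cap}, $r_1=0$ and $u_1=7/2$.

If $r_2<1$, both coefficients of $\ell_2$ are positive, so $z_{2,2}=1$ and $u_2\ge7/4$. The deviation $r_2'=3/2$ makes the coefficient of $y_2$ in $\ell_2$ negative. It forces $z_{2,2}=0$ and lowers $u_2$ to $3/2$, a contradiction.

If $r_2\ge1$, the deviation $r_1'=13/4$ gives $\ell_1$ the vertex values $0$, $-5/4$ and $3/4-r_2<0$. It forces $z_{1,1}=0$ and lowers $u_1$ to $13/4$, again a contradiction.

\emph{Case 2: $r_1\ge2$.} If $r_2>0$, then $(0,0)$ is the only maximizer of $\ell_2$, both at $r_2$ and at $r_2'=r_2/2$. This deviation lowers $u_2$ from $r_2$ to $r_2/2$. Hence $r_2=0$, and $\ell_1$ has the vertex values $0$, $2-r_1\le0$ and $4-r_1$. The last is positive by \eqref{eq:cap}. Thus $z_{1,1}=1$ and $u_1\ge2+7/2$, contradicting \eqref{eq:cap}.

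Finally, suppose that the factors $\alpha_i^0$ are kept after a change of $R_2$. In the limit, client 2 then maximizes $\ell_2$ over $y_2\in[0,z_{2,1}]$ with $y_1=z_{2,1}$ fixed. Both deviations of $r_2$ still force $z_{2,2}=0$: in Case~1 because the coefficient of $y_2$ is negative, and in Case~2 because $z_{2,1}=0$. The same contradictions follow.
\end{pf}

\end{document}
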